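# NEARLY OPTIMAL METHODS FOR SMOOTH QUASI-CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A smooth quasi-convex function whose stationary points are minima can be minimized without constraints with error $O(1/T)$ after $T$ gradient evaluations, whatever the number of variables [2]–[4]. Under constraints the known guarantee is much weaker. If the gradient has Lipschitz constant $L$, and has norm at most $M$ on a feasible set of radius $R$, the normalized gradient method has error of order

$$\frac{LR^2}{T}+\frac{MR}{\sqrt T}. \tag{1}$$

The slow term arises because the gradient need not vanish at a constrained minimum. In convex programming a Lagrangian removes this difficulty. In quasi-convex programming Luenberger's multiplier theorem [1] merges the constraints into one, but that last constraint remains. To our knowledge it has been open whether the slow term is necessary.

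We show that it is not. Consider the maximum of $m$ functions, each smooth and quasi-convex on $\mathbb R^n$ and stationary only at its minima, under arbitrary known convex constraints. One call to an oracle gives the maximum and one active gradient. We give a deterministic method whose error after $T$ calls is at most

$$\epsilon_T=\frac{5LR^2}{T}+MR\sqrt{\frac{10}{T}}\;e^{-T/(20m)}. \tag{2}$$

The method needs no knowledge of $L$, $M$ or $m$. It extends to smooth constraints given by an oracle, and for known constraints it also produces an approximate multiplier in the sense of [1].

For an accuracy $\epsilon$, write

$$K=LR^2/\epsilon,\qquad N=M^2R^2/\epsilon^2 .$$

When $1\le K\le N$ and $m\le N$, we obtain the following orders for the number of calls. The lower bounds are for deterministic methods in large dimension.

| Functions | Sufficient | Necessary |
|---|---|---|
| quasi-convex | $K+m\log(1+N/m)$ | $K+m$ |
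| convex | $(m+\sqrt{mK})\log 2N$ | $m+\sqrt{mK}$ |

Thus, for fixed $m,L,M,R$ and small $\epsilon$, the quasi-convex problem has complexity of exact order $1/\epsilon$, whereas (1) gives $1/\epsilon^2$.

The convex bound also appears to be new. Nesterov's minimax method [5, §2.3] uses order $m\sqrt K$ gradients. In bundle methods for unknown smooth pieces, studied mainly under quadratic growth, $m$ likewise multiplies the smooth term [6], [7]. The bounds of [8] charge for every value of every piece, which is a different measure of cost. Cutting-plane bounds [9], [10], and their recent interpolation with the dimension-free convex rates [11], involve $n$ rather than $m$.

Only oracle calls are counted in this paper. Auxiliary convex programs with known data are assumed to be solved exactly.

**2. Inscribed ellipsoids.** Norms are Euclidean, and a prime on a vector or matrix denotes transposition. An *ellipsoid* with center $x$ is a set $E=\{x+Q^{1/2}u:|u|\le1\}$ with $Q$ positive definite. It lies in the half-space $\{z:g'z\le b\}$ if and only if $b-g'x\ge(g'Qg)^{1/2}$.

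Fix $c\in\mathbb R^n$ and $\sigma>0$, and define the *cost* of $E$ by

$$\Psi(E)=\frac{|x-c|^2+\operatorname{tr}Q}{\sigma^2}-\log\det\frac{Q}{\sigma^2}-n .$$

A semiaxis of length $a$ contributes $u-1-\log u$ to the cost, where $u=a^2/\sigma^2$. Hence $\Psi\ge0$, and the sublevel sets of $\Psi$ are compact sets of pairs $(x,Q)$. Semiaxes of length $\sigma$ contribute nothing. If at most $m$ semiaxes have length $a\le\sigma$ and all others have length $\sigma$, then

$$\Psi(E)\le |x-c|^2/\sigma^2+m\log(\sigma^2/a^2). \tag{3}$$

We shall use the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [10], with this cost in place of volume. The cost is twice the relative entropy of two Gaussian laws, and its minimization under half-space constraints has been used to train classifiers [12]. The next lemma shows that the constant progress per step found in [10] survives the change.

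LEMMA 1. *Let $E$ and $\tilde E$ have centers $x$ and $\tilde x$, and let $A$ be the mean of their costs. There are ellipsoids $F_1,F_2$, centered at $(x+\tilde x)/2$ and lying in every closed half-space that contains $E\cup\tilde E$, such that*

(a) $\Psi(F_1)\le A-|x-\tilde x|^2/(4\sigma^2)$;

(b) *if $x$ is not interior to $\tilde E$, then $\min\{\Psi(F_1),\Psi(F_2)\}\le A-\log(9/8)$.*

*Proof.* By simultaneous diagonalization write $Q=WW'$ and $\tilde Q=WD^2W'$, with $D$ diagonal and positive. Put $d=(\tilde x-x)/2$. Let $F_1,F_2$ have center $x+d$ and matrices

$$Q_1=W\Big(\frac{I+D}{2}\Big)^2W',\qquad Q_2=WDW'+dd'.$$

Suppose $\{z:g'z\le b\}$ contains $E$ and $\tilde E$. The slacks $s=b-g'x$ and $\tilde s=b-g'\tilde x$ satisfy $s\ge|W'g|$ and $\tilde s\ge|DW'g|$. The slack at $x+d$ is $\bar s=(s+\tilde s)/2$. The triangle inequality gives $g'Q_1g\le\bar s^2$, and the Cauchy–Schwarz inequality gives

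$$g'Q_2g\le s\tilde s+(s-\tilde s)^2/4=\bar s^2 .$$

So the half-space contains $F_1$ and $F_2$.

Both $((I+D)/2)^2$ and $D$ are at most $(I+D^2)/2$. Also $|x+d-c|^2+|d|^2$ is the mean of $|x-c|^2$ and $|\tilde x-c|^2$, and $\log\det(WDW')$ is the mean of $\log\det Q$ and $\log\det\tilde Q$. Therefore

$$\Psi(F_1)\le A-\frac{|d|^2}{\sigma^2}-\sum_j\log\frac{(1+D_{jj})^2}{4D_{jj}},$$

$$\Psi(F_2)\le A-\log\big(1+d'(WDW')^{-1}d\big).$$

Every term of the sum is nonnegative, which proves (a).

If some $D_{jj}\le1/2$, the corresponding term is at least $\log(9/8)$, and (b) follows. Otherwise $(WDW')^{-1}\ge\frac12\tilde Q^{-1}$. The hypothesis of (b) says that $d'\tilde Q^{-1}d\ge1/4$, and so $\Psi(F_2)\le A-\log(9/8)$. ∎

Let $X$ be a nonempty closed convex set. The *least-cost method* is as follows. At step $t$, choose an ellipsoid $E_t$ of least cost among those that have their center in $X$ and lie in $H_1\cap\dots\cap H_{t-1}$. Stop if there is none. At the center $x_t$ of $E_t$, obtain a vector $g_t\ne0$ and form the *cut*

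$$H_t=\{z:g_t'(z-x_t)\le0\}.$$

The choice of $E_t$ is a convex program in $(x,Q^{1/2})$. Only the center is required to lie in $X$, and for this reason the shape of $X$ will not enter the bounds.

LEMMA 2. *After $t\ge1$ cuts, every ellipsoid that has its center in $X$ and lies in $H_1\cap\dots\cap H_t$ has cost greater than $t/5$.*

*Proof.* Let $\tilde E$ be such an ellipsoid. The point $x_t$ is on the boundary of $H_t$, so it is not interior to $\tilde E$. The ellipsoids that Lemma 1 builds from $E_t$ and $\tilde E$ were candidates at step $t$, and hence cost at least $\Psi(E_t)$. By (b),

$$\Psi(\tilde E)\ge\Psi(E_t)+2\log(9/8)>\Psi(E_t)+1/5. \tag{4}$$

Since $\Psi(E_1)\ge0$, the result follows by induction. ∎

**3. The convergence theorem.** We study the program

$$\text{minimize}\quad f(x)=\max_{1\le i\le m}f_i(x)\quad\text{subject to}\quad G(x)\le0,\quad x\in\Omega. \tag{5}$$

Here $\Omega$ is a closed convex subset of $\{x\in\mathbb R^n:|x|\le R\}$, and $G:\mathbb R^n\to\mathbb R^k$ is convex. The feasible set $X$ is assumed nonempty. We write $x^*$ for a solution and $\mu_0=f(x^*)$. For $m=1$ this is the form of program considered in [1]. Two conditions are imposed.

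(i) Each $f_i$ is quasi-convex on $\mathbb R^n$, its gradient is $L$-Lipschitz, and $|\nabla f_i|\le M$ on $\Omega$.

(ii) The gradient of $f_i$ vanishes only at global minima of $f_i$.

Some condition like (ii) is needed, since otherwise $f$ could be constant outside a small hidden ball. Quasi-convexity will be used through the familiar implication [13]

$$f_i(z)\le f_i(x)\quad\Longrightarrow\quad\nabla f_i(x)'(z-x)\le0. \tag{6}$$

Unless stated otherwise, $\Omega$ and $G$ are known. A *call* at $x$ returns $f(x)$, one index $i$ with $f_i(x)=f(x)$, and $\nabla f_i(x)$. In this section and the next, $T$ is a positive integer, $c=0$ and $\sigma^2=10R^2/T$.

LEMMA 3. *Every $x\in\Omega$ is the center of an ellipsoid $E(x)$ of cost at most $T/5$ on which $f_i\le f_i(x)+\epsilon_T$ for all $i$.*

*Proof.* Let $P$ be the orthogonal projection onto the span of $\nabla f_1(x),\dots,\nabla f_m(x)$. Put $a=\sigma e^{-T/(20m)}$ and $Q^{1/2}=aP+\sigma(I-P)$. By (3) the cost is at most $T/10+T/10$. If $x+h\in E(x)$, then

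$$f_i(x+h)-f_i(x)\le M|Ph|+L|h|^2/2\le Ma+L\sigma^2/2=\epsilon_T.\qquad∎$$

THEOREM 1. *Assume* (i) *and* (ii). *Run the least-cost method for $T$ steps, taking for $g_t$ the gradient returned at $x_t$. Stop earlier if that gradient vanishes or if no ellipsoid is available. Then the best point $\bar x$ among the $x_t$ is feasible and satisfies $f(\bar x)\le\mu_0+\epsilon_T$. In particular, its error is at most $\epsilon$ if*

$$T\ge10\max\{K,\ m\log(1+4N/m)\}. \tag{7}$$

*Proof.* If a returned gradient vanishes, then $x_t$ minimizes an active $f_i$ over $\mathbb R^n$ and therefore minimizes $f$. Suppose this does not happen and that $f(\bar x)>\mu_0+\epsilon_T$. By Lemma 3 and (6), $E(x^*)$ lies in every cut. The method therefore makes all $T$ cuts, and Lemma 2 gives $\Psi(E(x^*))>T/5$. This contradicts Lemma 3.

Under (7) the first term of (2) is at most $\epsilon/2$. With $u=T/(10m)$ we have $ue^u\ge e^u-1\ge4N/m$, which says that the second term is at most $\epsilon/2$. ∎

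The proof needs only the inequality

$$f(x^*+h)\le\mu_0+M|Ph|+L|h|^2/2$$

for some orthogonal projection $P$ of rank at most $m$, which the method never has to identify. The bound therefore holds for every quasi-convex $f$ satisfying this inequality, provided that each cut $H_t$ contains $\{z:f(z)<f(x_t)\}$.

We next allow the constraints themselves to be given by an oracle. Quasi-convex constraints then count toward $m$. Convex constraints whose Jacobian is available do not, however many there are.

THEOREM 2. *Assume* (i) *and* (ii).

(a) *Suppose the problem of minimizing $f_1$ over $X$ subject to $f_2\le0,\dots,f_m\le0$ is feasible, with value $\mu_1$, and let $\epsilon\ge\epsilon_T$. In at most $T$ steps, each using the function values at one point and a single gradient direction, one can find $x\in X$ with $f_1(x)\le\mu_1+\epsilon$ and $f_i(x)\le\epsilon$ for $i\ge2$.*

(b) *Suppose that in* (5) *the mapping $G$ is unknown and its components have $L_G$-Lipschitz gradients. In at most $2T+1$ steps, each using one evaluation of $G$ and its Jacobian and at most one call, one can find $x\in\Omega$ with $f(x)\le\mu_0+\epsilon_T$ and every component of $G(x)$ at most $5L_GR^2/T$.*

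*Proof.* (a) If $f_i(x_t)>\epsilon$ for some $i\ge2$, cut with $\nabla f_i(x_t)$. This vector is nonzero by (ii) and feasibility. Otherwise record $x_t$ and cut with $\nabla f_1(x_t)$, stopping successfully if it vanishes. Return the best recorded point. If no recorded point had $f_1\le\mu_1+\epsilon$, the ellipsoid of Lemma 3 about a solution would lie in all $T$ cuts, contrary to Lemma 2.

(b) At step $t$ replace $X$ by

$$X_t=\{x\in\Omega:G(x_s)+\nabla G(x_s)(x-x_s)\le0\ \text{ for all }s<t\},$$

where $\nabla G$ is the Jacobian. These sets decrease and contain $X$. Call step $t\ge2$ *short* if $|x_t-x_{t-1}|\le\sigma$. At a short step every component of $G(x_t)$ is at most $L_G\sigma^2/2=5L_GR^2/T$. Make a call and a cut at short steps only, stopping successfully if the gradient vanishes. Return the best point of a short step.

Suppose no short step has $f(x_t)\le\mu_0+\epsilon_T$. Then $E(x^*)$ is always a candidate, so $E_1,\dots,E_{2T+2}$ exist and have cost at most $T/5$. Put $\Delta_t=\Psi(E_{t+1})-\Psi(E_t)\ge0$.

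If step $t$ is short, the argument for (4) gives $\Delta_t>1/5$. If step $t\ge2$ is not short, Lemma 1(a) and the minimality of $E_{t-1}$ give $\Delta_{t-1}>1/2$. In both cases $\Delta_{t-1}+\Delta_t>1/5$. Summing over $t=2,\dots,2T+1$ yields $2\Psi(E_{2T+2})>2T/5$, a contradiction. ∎

**4. Duality.** The dual function of [1] is

$$\mu(\lambda)=\inf\{f(x):x\in\Omega,\ \lambda'G(x)\le0\},\qquad\lambda\ge0.$$

It never exceeds $\mu_0$. Although evaluating $\mu$ is itself a quasi-convex program, a nearly optimal multiplier can be read from the cuts already made.

THEOREM 3. *After the run described in Theorem 1, one can determine without further calls a nonzero $\lambda\ge0$ such that*

$$f(\bar x)-\epsilon_T\le\mu(\lambda)\le\mu_0\le f(\bar x).$$

*Proof.* Only the first inequality needs proof. If a returned gradient vanished, any $\lambda$ will do. Otherwise let $C$ be the set of points of $\Omega$ that are centers of ellipsoids of cost at most $T/5$ lying in all the cuts. This set is determined by known data. It is compact, and by Lemma 1(a) it is closed under midpoints, so it is convex. It is disjoint from $X$, by Lemma 2 or by the stopping rule.

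If $C$ is nonempty, then $\{z:z\ge G(x)\text{ for some }x\in C\}$ is a closed convex set that omits the origin. Strict separation gives a nonzero $\lambda\ge0$ with $\lambda'G>0$ on $C$. If $C$ is empty, take any nonzero $\lambda\ge0$.

Now let $x\in\Omega$ and $f(x)\le f(\bar x)-\epsilon_T$. By Lemma 3 and (6), $E(x)$ lies in every cut. Thus $x\in C$ and $\lambda'G(x)>0$, which proves the inequality. ∎

**5. Lower bounds.** Let $\Omega$ be the ball of radius $R$ and let $G=0$. A method may now make calls anywhere in $\mathbb R^n$. We use the resisting oracle of Nemirovski and Yudin [9], with local smoothing as in [14]. In each example $\mu_0\le0$, while $f>\epsilon$ at the point returned. The bounds therefore also apply to finding an $\epsilon$-solution of a consistent system $f_i\le0$. When fewer than $m$ functions are used, the last is repeated, and the oracle reports the smallest active index.

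THEOREM 4. *Let $K\le N$ and let $n$ be sufficiently large. A deterministic method that solves to accuracy $\epsilon$ every program* (5) *satisfying* (i) *and* (ii) *makes, in the worst case, at least*

$$\max\big\{\lfloor K/1024\rfloor,\ \min(m,\lfloor N/4\rfloor)\big\}$$

*calls. The second bound holds even for affine $f_i$.*

*Proof.* Let $q\ge1$ be either of the two numbers, and suppose fewer than $q$ calls always suffice. We may assume that the calls are at $x_1,\dots,x_{q-1}$ and that the output is $x_q$. When $x_t$ is announced, choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t$ and to $v_1,\dots,v_{t-1}$. It is enough to construct a program for which the answer at $x_t$ depends only on $v_1,\dots,v_t$, and for which $\mu_0\le0$ and $f(x_q)>\epsilon$.

The second bound is classical. Take

$$f_i(x)=Mv_i'x+2\epsilon-i\epsilon/(2q),\qquad i\le q.$$

At $x_t$ the functions with $i>t$ are smaller than $f_t$, and $f_t(x_t)\ge3\epsilon/2$. The point $-(2\epsilon/M)\sum v_i$ lies in $\Omega$, and $f\le0$ there.

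For the first bound put

$$\rho=32\sqrt{\epsilon/L},\qquad\gamma=\frac{\rho}{16q+8},\qquad\theta=\frac{\rho}{16R},\qquad x^*=-\rho\sum_{j=1}^qv_j.$$

Then $\rho\le|x^*|\le R$. Define the convex 1-Lipschitz function

$$w(x)=\max\Big\{\max_{j\le q}(v_j'x-2j\gamma),\ \ |x|-2R,\ \ \theta|x-x^*|-\rho/2\Big\}$$

and its Moreau envelope $\bar w(x)=\min_z\{w(z)+|z-x|^2/(2\gamma)\}$. The envelope is convex, and its gradient is $(1/\gamma)$-Lipschitz and has norm at most 1. Its value and gradient at $x$ depend only on the values of $w$ within distance $\gamma$ of $x$.

Within distance $\gamma$ of $x_t$, the affine term with $j=t$ is at least $-(2t+1)\gamma\ge-\rho/8$, and it dominates the terms with $j>t$. The last term of $w$ is at most $-\rho/4$ when $|x|\le3R$, and at most $|x|-2R$ otherwise. Hence $\bar w(x_t)$ and $\nabla\bar w(x_t)$ depend only on $v_1,\dots,v_t$.

For $|x-x^*|\le\rho/2$ the last term of $w$ is the largest. The convex function

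$$r(x)=\big(\bar w(x)+\rho/2+\theta^2\gamma/2\big)/\theta$$

therefore equals $|x-x^*|$ on the shell $\rho/8\le|x-x^*|\le3\rho/8$. By convexity, $r\le\rho/8$ when $|x-x^*|\le\rho/8$, and $r\ge\rho/4$ when $|x-x^*|\ge\rho/4$. Let $f=\phi\circ r$, where $\phi(s)=0$ for $s\le\rho/8$ and

$$\frac{d\phi}{ds}=\frac L2\min\{s-\rho/8,\ \max(\rho/4-s,\ \theta\gamma)\}\qquad(s\ge\rho/8).$$

This function is quasi-convex and continuously differentiable. Its gradient vanishes only where it takes its minimum value 0.

On the ball $|x-x^*|\le\rho/4$ we have $f(x)=\phi(|x-x^*|)$. There the gradient is $(L/2)$-Lipschitz and has norm at most $L\rho/32$. Outside that ball $\nabla f=(L\gamma/2)\nabla\bar w$, and the same two bounds hold. Since $L\rho/32=\sqrt{L\epsilon}\le M$, condition (i) is satisfied.

Finally $|x_q-x^*|\ge v_q'(x_q-x^*)=\rho$, so that

$$f(x_q)\ge\phi(\rho/4)\ge(L/2)(\rho/16)^2=2\epsilon.\qquad∎$$

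The logarithm in (7) is also necessary for solving a system $f_i\le0$ if the oracle reports only the index and gradient direction of some inequality violated by more than $\epsilon$. To see this, let $l=\lfloor m/2\rfloor\ge1$ and take the inequalities $\pm M(x^{(j)}-b_j)\le0$ for $j\le l$, where $x^{(j)}$ is the $j$th coordinate.

The oracle keeps an interval of possible values for each $b_j$, initially $[-R/\sqrt l,R/\sqrt l]$. While some interval is longer than $6\epsilon/M$, it keeps the outer third farther from the queried coordinate and reports the corresponding violation. This lasts for at least $(l/2)\log_3(N/(9l))$ rounds. Together with Theorem 4, it shows that for this oracle the order $K+m\log(1+N/m)$ is exact when $K\le N$ and $2\le m\le N$.

**6. Relation to convex programming.** When the $f_i$ are convex, the least-cost method can serve as the inner loop of an accelerated proximal point method [15], [16]. We take the proximal parameter $\alpha=L/m$, which balances the two terms of (3). The same choice is used for sums of $m$ functions [17]. For sums, the order $m+\sqrt{mK}$ is attainable only with randomization [18]. For maxima, with the present oracle, a deterministic method attains it up to a logarithm.

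LEMMA 4. *Let the $f_i$ be convex and satisfy* (i). *Let $|y|\le3R$ and $\delta>0$, and put $h(z)=f(z)+\frac\alpha2|z-y|^2$ and $M_1=M+4LR$. One can find $x,\hat x\in X$ such that*

$$h(z)\ge h(x)+\tfrac\alpha2|z-\hat x|^2-\delta\qquad\text{for all }z\in X, \tag{8}$$

*with a number of calls at most*

$$1+\frac{80L|x-y|^2}{\delta}+360m+5m\log\Big(1+\frac{2M_1^2}{L\delta}\Big). \tag{9}$$

*Proof.* The functions $h_i=f_i+\frac\alpha2|\cdot-y|^2$ are $\alpha$-strongly convex and have $2L$-Lipschitz gradients. Run the least-cost method with $c=y$, $\sigma^2=\delta/(8L)$ and $g_s=\nabla h_{i_s}(x_s)$, where $i_s$ is the index returned at $x_s$. After $t$ calls form

$$\ell(z)=\max_{s\le t}\big\{h(x_s)+g_s'(z-x_s)+\tfrac\alpha2|z-x_s|^2\big\}.$$

This is an $\alpha$-strongly convex minorant of $h$. Let $\hat x$ minimize $\ell$ on $X$, let $x$ minimize $h$ among $x_1,\dots,x_t$, and put $\Gamma=h(x)-\ell(\hat x)$. Stop if $\Gamma\le\delta$. In that case (8) follows from the strong convexity of $\ell$.

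Suppose instead that $\Gamma>\delta$. We construct an ellipsoid of small cost inside all $t$ cuts. Let $p$ minimize $h$ on $X$. Put $u_i=\nabla h_i(p)$, so that $|u_i|\le M_1$, and put $e_s=|g_s-u_{i_s}|$. The standard inequality for smooth convex functions [5, Theorem 2.1.5] gives

$$h_{i_s}(p)\ge h_{i_s}(x_s)+g_s'(p-x_s)+e_s^2/(4L).$$

Since $h_{i_s}(p)\le h(p)\le h(x_s)=h_{i_s}(x_s)$, it follows that $g_s'(x_s-p)\ge e_s^2/(4L)$. The definition of $\ell$ gives $g_s'(x_s-\hat x)\ge\Gamma$, and in particular $g_s\ne0$. The point $z=p+\frac{\delta}{2\Gamma}(\hat x-p)$ belongs to $X$ and therefore satisfies

$$g_s'(x_s-z)\ge\delta/2+e_s^2/(8L)\qquad(s\le t). \tag{10}$$

Moreover $\frac\alpha2|p-\hat x|^2\le\ell(p)-\ell(\hat x)\le\Gamma$, so that $|z-p|^2\le\delta/(2\alpha)$.

Let $P$ project orthogonally onto the span of the $u_i$. Put $a=\min\{\sigma,\delta/(4M_1)\}$ and $Q^{1/2}=aP+\sigma(I-P)$. Then

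$$|Q^{1/2}g_s|\le aM_1+\sigma e_s\le\frac\delta4+2L\sigma^2+\frac{e_s^2}{8L}=\frac\delta2+\frac{e_s^2}{8L}.$$

By (10) the ellipsoid with center $z$ and matrix $Q$ lies in all the cuts. So the method can continue, and Lemma 2 and (3) give

$$\frac t5<\frac{8L}{\delta}\Big(|p-y|+\sqrt{\frac{\delta}{2\alpha}}\Big)^2+m\log\Big(1+\frac{2M_1^2}{L\delta}\Big).$$

The right side does not depend on $t$, so the method stops. Its final point $x$ satisfies $\frac\alpha2|x-p|^2\le h(x)-h(p)\le\delta$. The square in the last display is therefore at most $2|x-y|^2+9\delta/\alpha$, and (9) follows. ∎

THEOREM 5. *Let $1\le K\le N$ and $m\le N$. Every program* (5) *with convex $f_i$ satisfying* (i) *can be solved to accuracy $\epsilon$ by a deterministic method, given $L$, $R$ and $m$, in*

$$O\big((m+\sqrt{mK})\log2N\big)$$

*calls, with an absolute constant. For $n$ sufficiently large, every deterministic method needs in the worst case at least*

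$$\max\big\{\min(m,\lfloor N/4\rfloor),\ m\lfloor\tfrac14\sqrt{K/m}\rfloor\big\}$$

*calls.*

*Proof.* Put

$$J=\lceil2\sqrt{K/m}\rceil,\qquad a_j=\frac j2,\qquad A_j=\frac{j(j+1)}4,\qquad\delta_j=\frac{\alpha R^2}{2JA_j}.$$

Then $A_j=A_{j-1}+a_j$ and $a_j^2\le A_j$. Start with $z_0=0$ and any $x_0\in X$. For $j=1,\dots,J$, let

$$y_j=(A_{j-1}x_{j-1}+a_jz_{j-1})/A_j.$$

Obtain $x_j,\hat x_j$ from Lemma 4 with $y=y_j$ and $\delta=\delta_j$, and set $d_j=y_j-\hat x_j$ and $z_j=z_{j-1}-a_jd_j$.

With $r_j=|x_j-y_j|$, inequality (8) reads

$$f(z)\ge f(x_j)+\alpha d_j'(z-y_j)+\tfrac\alpha2|d_j|^2+\tfrac\alpha2r_j^2-\delta_j\qquad(z\in X).$$

Add $A_{j-1}$ times this inequality at $z=x_{j-1}$ to $a_j$ times it at $z=x^*$. The terms containing $d_j$ total

$$\alpha a_jd_j'(x^*-z_{j-1})+\tfrac\alpha2A_j|d_j|^2\ \ge\ \tfrac\alpha2\big(|z_j-x^*|^2-|z_{j-1}-x^*|^2\big).$$

Summing the resulting inequalities, we find

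$$A_j(f(x_j)-\mu_0)+\frac\alpha2|z_j-x^*|^2+\frac\alpha2\sum_{s\le j}A_sr_s^2\le\frac\alpha2R^2+\sum_{s\le j}A_s\delta_s\le\alpha R^2. \tag{11}$$

In particular $|z_j|\le3R$, so the hypothesis $|y_{j+1}|\le3R$ of Lemma 4 holds by induction. For $j=J$, (11) gives $f(x_J)-\mu_0\le4\alpha R^2/J^2\le\epsilon$.

It remains to add the bounds (9). By (11),

$$\sum_j\frac{Lr_j^2}{\delta_j}=\frac{2mJ}{R^2}\sum_jA_jr_j^2\le4mJ.$$

Also $2M_1^2/(L\delta_j)\le mJ^2(J+1)(4+\sqrt N/K)^2$, which is bounded by a fixed polynomial in $N$. The total is $O(mJ\log2N)$, as asserted.

The first lower bound is contained in Theorem 4. For the second we use $m$ orthogonal copies of a chain function of the kind in [5, §2.1]. Suppose $q=\lfloor\frac14\sqrt{K/m}\rfloor\ge1$, and put $\zeta=2\sqrt{\epsilon/L}$ and $\beta=2\zeta\sqrt q$. Let $\chi(s)=s^2/2$ for $0\le s\le\zeta$, and $\chi(s)=\zeta s-\zeta^2/2$ for $s\ge\zeta$. Given orthonormal vectors $v_{ij}$, $i\le m$, $j\le q$, define

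$$b_i(x)=\big(v_{i1}'x-\beta,\ (v_{i2}-v_{i1})'x,\ \dots,\ (v_{iq}-v_{i,q-1})'x\big),\qquad f_i(x)=\tfrac L4\chi(|b_i(x)|).$$

The linear part of $b_i$ has norm at most 2. Hence $f_i$ is convex, and its gradient is $L$-Lipschitz and has norm at most $L\zeta/2\le M$. All the $f_i$ vanish at $\beta\sum v_{ij}$, a point of squared norm $16mq^2\epsilon/L\le R^2$. On the other hand, if $v_{iq}'x=0$, the components of $b_i(x)$ sum to $-\beta$. Then $|b_i(x)|\ge2\zeta$ and $f_i(x)\ge3\epsilon/2$.

The oracle chooses the vectors as it goes, each orthogonal to all points queried so far and to all vectors already chosen. At a call it computes the values $f_i$, taking inner products with unchosen vectors to be zero, and reports an active index $i$. If this is the $j$th report of $i$ and $j\le q$, it now chooses $v_{ij}$. The gradient to be returned involves only $v_{i1},\dots,v_{ij}$, so every answer is consistent with the later choices.

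After fewer than $mq$ calls some $v_{iq}$ is still unchosen. Choosing the remaining vectors orthogonal to the output as well makes the error at least $3\epsilon/2$. ∎

For $1\le K\le N$ and $m\le N$, Theorems 1, 4 and 5 measure what convexity is worth to a deterministic method in large dimension. Up to logarithmic factors, it reduces the number of calls by the factor $\sqrt{K/m}$ when $m\le K$, and it gives no reduction when $m\ge K$.
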